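# The k-Server Problem with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double Coverage is $k$-competitive on the line and remembers only where its servers are. In general metric spaces, the optimal ratio $k$ is attained by the work function algorithm, whose state grows with the request sequence. We show that this growth is unnecessary. For every $k$ and $\varepsilon>0$, we give a deterministic algorithm that is $(k+\varepsilon)$-competitive in every metric space and stores only $\mathrm{poly}(k/\varepsilon)$ points. Its memory and its time per request depend on $k$ and $\varepsilon$ alone. As a consequence, bounded memory suffices to use untrusted predictions with consistency $1+\lambda$ and robustness $O(k/\lambda)$ in every metric space.

## 1 Introduction

In the $k$-server problem of Manasse, McGeoch and Sleator [17], $k$ servers occupy points of a metric space $(X,d)$. Requests $r_1,\dots,r_n\in X$ arrive one at a time, and some server must visit each request before the next one is revealed. An algorithm is *$\mu$-competitive* if its total movement satisfies $\mathrm{ALG}\le\mu\cdot\mathrm{OPT}+c$, where $\mathrm{OPT}$ is the offline optimum and $c$ depends only on the initial configuration. No deterministic algorithm has a ratio below $k$ on a space with more than $k$ points [17].

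Two very different algorithms meet this bound. Double Coverage does so on the line and on trees [6, 7], and it keeps no record of the past. The work function algorithm (WFA) does so in every metric space, as Coester, Koutsoupias and Zbysiński [10] recently proved, improving the bound $2k-1$ of [15]. However, WFA compares each new request with all earlier ones.

Lindermayr, Megow and Simon [16] studied the role of memory when a predictor suggests a server for each request. Their variant of Double Coverage on the line combines constant consistency with robustness exponential in $k$. They proved this unavoidable for deterministic algorithms that are memory-constrained and locally consistent. They left open what happens in more general metric spaces, and how much memory is worth.

We address both questions, starting with their most basic form: *how much of the past must an algorithm remember to be optimally competitive in an arbitrary metric space?*

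**Further related work.** For two servers, Chrobak and Larmore [8] obtain ratio $4$ with constant time and memory. Bein and Larmore [3] show that deterministic *trackless* algorithms, which store no points besides their server positions, cannot beat $23/11$ for two servers. Some extra points are therefore needed to approach the optimal ratio.

Fast implementations of WFA still slow down as the sequence grows [19]. Colussi [11] restarts WFA periodically and obtains a bound on the history that depends on the metric space. We know of no published deterministic algorithm for general metrics with ratio polynomial in $k$ and memory bounded in terms of $k$.

With randomization, the memoryless Harmonic algorithm is $2k^4$-competitive [14], and the optimal ratio with unrestricted memory is $\Theta(\log^2k)$ [18]. See [9] for polynomial-time algorithms on finite spaces. Learning-augmented algorithms for general metrics [1, 4, 5] obtain robustness linear in $k$ by running WFA, and so inherit its memory.

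**Our contribution.** An algorithm may store points of $X$, and it can query distances only among stored points and the current request. It computes with real numbers, using arithmetic, comparisons, floors and integer logarithms at unit cost.

**Theorem 1.** *For every $k\ge2$ and $\varepsilon\in(0,1]$, there is a deterministic algorithm that is $(k+\varepsilon)$-competitive in every metric space. It stores $\mathrm{poly}(k/\varepsilon)$ points and $(k/\varepsilon)^{O(k)}$ numbers, and it uses $(k/\varepsilon)^{O(k)}$ operations per request. The additive constant is zero if all servers start at one point.*

The ratio is optimal up to the additive $\varepsilon$. No bound depends on the number of requests, the size of the space or its aspect ratio. The algorithm hides no information in long real numbers. In fact, its state has a polynomial-size description.

**Theorem 2.** *If all distances are integers at most $\Delta$, where $\Delta\ge2$, then the state of this algorithm between requests can be encoded by $\mathrm{poly}(k/\varepsilon)$ points and $\mathrm{poly}(k/\varepsilon)\log\Delta$ bits.*

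We do not claim that this encoding can be computed efficiently.

For predictions we use the model of [16]. Let $\mathrm{FtP}$ be the cost of always moving the predicted server, and let $\eta=\mathrm{FtP}-\mathrm{OPT}$ be the prediction error.

**Theorem 3.** *For every $\lambda\in(0,1]$, there is a deterministic algorithm whose memory and time per request depend only on $k$, and whose competitive ratio in every metric space is at most*
$$\min\Big\{(1+\lambda)\Big(1+\frac{\eta}{\mathrm{OPT}}\Big),\ 24k\Big(1+\frac1\lambda\Big)\Big\}.$$

The difficulty in Theorem 1 is that past requests can matter at unboundedly many distance scales. An offline server may wait at a forgotten point and later profit from it. Thinning out old requests, as in sliding-window sketches [12], protects one scale at a time.

We protect only $\mathrm{poly}(k/\varepsilon)$ scales, which we read off the work function. At all other scales we *lower* the work function, so that a nearby point takes over the role of a forgotten one. We show that this is free in the potential of [10] whenever the nearby point lies on all long shortest paths from the forgotten one. General metrics have no such points, so we create them by routing distances through ports, reminiscent of Arora's portals [2]. Averaging over many choices of scales, as in the shifting technique [13], makes the detours negligible without randomization.

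## 2 Algorithm and Roadmap for the Analysis

We assume that all servers start at a point $r_0$, which costs only an additive constant. We also discard requests that are already covered, which cannot increase $\mathrm{OPT}$. Step $t$ serves $r_t$. Fix
$$Q=\lceil10^4k^8/\varepsilon\rceil,\qquad B=Q^4,\qquad \kappa=k^2(Q+10),$$
$$n_0=2B^2(k+1)(Q+1),\qquad N=3\kappa n_0.$$

**Tables.** Let $(Y,\rho)$ be a pseudometric space. A *configuration* is a multiset of $k$ points, and $\rho(A,A')$ is the cost of a cheapest matching. We write $y^j$ for $j$ copies of $y$.

A *table* consists of a finite set $M\subseteq Y$ of *stored points* and a 1-Lipschitz function $w$ on the configurations in $M$. We extend it to all configurations by
$$w(A)=\min_{C\text{ in }M}\{w(C)+\rho(C,A)\}.\tag{1}$$
For $y\in M$, define the *depths* $e_j(y)=g_y(j)-g_y(j-1)$ for $1\le j\le k$, where
$$g_y(j)=\min_{Z\text{ in }M,\ |Z|=k-j}\Big\{w(y^j+Z)-\sum_{x\in Z}\rho(y,x)\Big\}.\tag{2}$$
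For example, if $w=\rho(C,\cdot)$, then $e_j(y)$ is twice the distance from $y$ to the $j$-th nearest point of $C$.

We use five operations.

- $\mathrm{Add}(y)$ stores $y$, with the values given by (1).
- $\mathrm{Keep}(M')$ restricts the table to $M'\subseteq M$.
- $\mathrm{Shrink}(\rho')$ passes to a pseudometric $\rho'\le\rho$, possibly extended to new points, and sets $w'(A)=\min_C\{w(C)+\rho'(C,A)\}$.
- $\mathrm{Pin}(s,m)$, for $s\in M$ and $0\le m\le k$, sets
$$w'(A)=\min_Z\{w(s^m+Z)+\rho(s^m+Z,A)\}.$$
For $m=1$ this is the usual work function update.
- $\mathrm{Shift}(s,m,D,b)$, for $s,b\in M$ and $D\subseteq M\setminus\{s,b\}$, deletes $D$. Writing $x^*=b$ for $x\in D$ and $x^*=x$ otherwise, it sets
$$w'(A)=\min_Z\Big\{w(s^m+Z)-\sum_{x\in Z}\rho(x,x^*)+\rho(s^m+Z^*,A)\Big\}.\tag{3}$$

In the last two operations, $Z$ ranges over multisets of $k-m$ points of the old set $M$. Their *price* is $e_1(s)+\dots+e_m(s)$. The other operations have price zero.

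Note the minus sign in (3): a server is paid for moving from $D$ to $b$. We call a Shift *admissible* if $m=k$, or if there is a set $F$ with $D\cup\{s,b\}\subseteq F\subseteq M$ such that
$$e_{m+1}(s)\ge4\operatorname{diam}F\quad\text{and}\quad\rho(x,y)=\rho(x,b)+\rho(b,y)\ \text{ for all }x\in D,\ y\in M\setminus F.\tag{4}$$

**Clocks and phases.** The algorithm keeps a table in a *perceived* space, defined below, and its servers always sit at stored points. We use the following notation.

- $c_t$ is the perceived distance moved in step $t$, with $c_0=0$. It is at least the true distance.
- $e^t_{jl}$ is the $j$-th depth at the position of server $l$ at the start of step $t$, with $e^0_{jl}=0$. These $k^2$ values form the *spectrum* $\Sigma_t$.
- $P_t\subseteq X$ consists of $r_t$ and the true server positions at the start of step $t$, with $P_0=\{r_0\}$.

Define a strictly increasing clock by $T_0=0$ and
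$$T_t=T_{t-1}+c_{t-1}+d(r_t,P_t\setminus\{r_t\})+\max_{j,l}|e^t_{jl}-e^{t-1}_{jl}|.$$
Writing $d_{\mathrm H}$ for Hausdorff distance, we get for $u\le t$
$$|e^t_{jl}-e^u_{jl}|\le T_t-T_u,\qquad d_{\mathrm H}(P_u,P_t)\le T_t-T_u.\tag{5}$$

A *phase of scale* $i\in\mathbb Z$ is a maximal set $J$ of steps with the same value of $\lfloor T_t/B^i\rfloor$. Its first step is $t_J$ and its *size* is $B^i$. Phases of different scales are nested or disjoint.

The phase $J$ is *ported* if $\Sigma_{t_J}$ meets $[B^{i+1},B^{i+Q+3}]$. Scale $i$ is *busy* at step $t$ if $\Sigma_t$ meets $[B^{i-4},B^{i+Q+5}]$. At most $\kappa$ scales are busy at any step. By (5),
$$\text{if a ported phase of scale }i\text{ or }i+1\text{ contains }t,\text{ then }i\text{ is busy at step }t.\tag{6}$$

A second clock starts at $U_0=0$. At step $t$ it advances by $T_t-T_{t-1}$, plus the sizes of all ported phases whose first step is $t$ or whose last step is $t-1$.

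**Cells and ports.** A *site* is a triple consisting of a step $t$, a location in $P_t$ and a *height* in $\mathbb Z\cup\{-\infty\}$. The distance $d$ between sites is that of their locations.

Let $J$ be a ported phase of scale $i$. Join points of $P_{t_J}$ at distance at most $4B^i$, and call the connected components *clusters*. The *cell* of a cluster consists of all sites with step in $J$, height below $i$, and location within $B^i$ of the cluster. Its *port* is a fixed site with step $t_J$, height $i$, and location in the cluster.

By (5), these cells partition the sites with step in $J$ and height below $i$. They have two further properties.

- **(C1)** Each site of a cell is within $5kB^i$ of the port. Sites in different cells of $J$ are more than $2B^i$ apart.
- **(C2)** If a cell of larger scale contains the port or some site of a cell $\Gamma$, then it contains the port and all of $\Gamma$.

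Property (C1) holds because clusters have diameter at most $4kB^i$ and are more than $4B^i$ apart. It implies (C2), since $10kB^i\le2B^{i+1}$.

**Perceived distances.** Fix a step $t$ and a residue $c$ modulo $Q$. Consider the cells of ported phases that contain $t$ and have scale congruent to $c$. By (C2), they form a forest.

Take one copy of $X$ for each such cell, and one root copy. Glue the copy of each cell to that of its parent, or to the root copy if it has no parent, at the location of the cell's port. Place each site with step at most $t$ in the copy of the smallest-scale cell of this forest that contains it, or in the root copy if there is none. Let $\rho^t_c$ be the resulting pseudometric.

- **(P1)** For sites $a,a'$,
$$d(a,a')\le\rho_c^t(a,a')\le d(a,a')+2\sum_\Gamma d(a_\Gamma,q_\Gamma).$$
The sum is over cells of the forest that contain exactly one of the two sites. That site is $a_\Gamma$, and $q_\Gamma$ is the port.
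- **(P2)** If a cell $\Gamma$ of the forest contains $a$ but not $a'$, then $\rho^t_c(a,a')=\rho^t_c(a,q_\Gamma)+\rho^t_c(q_\Gamma,a')$.
- **(P3)** On sites with step below $t$, we have $\rho_c^t\le\rho_c^{t-1}$.
- **(P4)** Suppose $a,a'$ have steps in one phase of scale $i$, heights at most $i$, and $d(a,a')\le2B^{i+1}$. Then $\rho^t_c(a,a')\le d(a,a')+21kB^i$.

Properties (P1) and (P2) hold because the route from $a$ to $a'$ visits the ports of the separating cells in order. Property (P3) holds because new cells contain no old sites, and removing a cell only shortcuts routes. In (P4), no cell of scale above $i$ separates the sites, by (C1). Each scale $j\le i$ then contributes at most $20kB^j$ in (P1).

The perceived space consists of $Q$-tuples of sites, with
$$\rho^t(x,y)=\frac1Q\sum_c\rho^t_c(x_c,y_c).$$

**Stored points.** The algorithm stores two kinds of tuples.

- The *request* $r_u$ has all coordinates equal to the site with step $u$, location $r_u$ and height $-\infty$. Its *base* is $-\infty$.
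- The *hub of $r_u$ with base $h$* exists if the phases of scales $h,\dots,h+Q-1$ containing $u$ are ported. For each such scale $j$, its coordinate $j\bmod Q$ is the port of the scale-$j$ cell containing $r_u$.

In both cases, $u$ is the *origin* of the point, and the server that served $r_u$ is its *owner*. Server 1 owns $r_0$.

A hub is *live* while the scale-$h$ phase containing $u$ is running. Hubs will be added only while live. A stored point is *free* if it is neither a server position nor a live hub.

At step $t$, a point added in step $\beta<t$ has *age* $U_t-U_\beta$ and *level* $i=\lfloor\log_B(U_t-U_\beta)\rfloor$. Its *ceiling* is the least value of $\Sigma_t$ above $B^i$, or $\infty$ if there is none.

**The Algorithm PortWFA.** Start with $M=\{r_0\}$ and $w(r_0^k)=0$. Step $t$ has three parts.

1. *Tick.* Compute $\Sigma_t$, $T_t$, $U_t$ and the ported phases containing $t$.
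2. *Clean.* Still using $\rho^{t-1}$, apply the first applicable rule once, if there is one.
   - *Drop.* Suppose two free points have the same owner, the same ceiling $G$, and levels that are not busy. Let $D$ be this pair, $s$ the owner's position, and $m$ the number of indices $j$ with $e_j(s)<G$. If $G=\infty$, put $b=s$. Otherwise define $H$ by $B^{H+2}\le G<B^{H+3}$, and let $b$ be the hub of $s$ with base $h=H-Q+1$. Add $b$ unless this tuple is already stored. Apply $\mathrm{Shift}(s,m,D,b)$.
   - *Thin.* Suppose at least $2n_0$ free points have level $i$. Choose a maximal subset of them with pairwise distances above $32kB^{i-1}$. Delete the other free points of level $i$ using Keep.
3. *Serve.* Apply $\mathrm{Shrink}(\rho^t)$ and $\mathrm{Add}(r_t)$. From the current configuration $S$, move to $r_t$ a server whose position $s$ minimizes $\rho^t(s,r_t)+w(S-s+r_t)$. Apply $\mathrm{Pin}(r_t,1)$.

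**Potential Function Analysis.** Let $W$ be the minimum of the final table. We prove $\mathrm{ALG}\le kW$ by showing that every operation raises the potential of [10] by at least its price. We then prove $W\le(1+\varepsilon/k)\mathrm{OPT}$ by bounding the losses from cleaning and from detours through ports.

**Organization of the paper.** Section 3 analyzes the five operations. Section 4 shows that the algorithm is well defined and bounds its memory. Section 5 bounds its cost, and Section 6 adds predictions.

## 3 Full Analysis of the Table Operations

**Lemma 4.** *Apply any sequence of operations to the initial table, with every Shift admissible.*

1. *Always $0\le e_1(y)\le\dots\le e_k(y)$ and $|e_j(y)-e_j(y')|\le2\rho(y,y')$.*
2. *An operation raises each depth at a point that stays stored by at most its price.*
3. *An operation other than Keep raises each value $w(A)$ by at most its price. If $s\in A$, then $\mathrm{Pin}(s,1)$ does not raise $w(A)$. The operation $\mathrm{Keep}(M')$ raises $w(A)$ by at most $2k\max_{x\in M}\rho(x,M')$.*
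4. *The sum of all prices is at most $k+1$ times the minimum of the final table.*

The determinant representation and the potential below are those of [10], written in terms of lattices. Our treatment of Pin extends their argument from one server to $m$ servers. The treatment of Shift is new.

Let $\mathbb K$ be the fraction field of finite sums $\sum a_iz^{\alpha_i}$ with real coefficients and exponents. Let $\nu$ be the valuation given by the least exponent, and put $\mathcal O=\{f:\nu(f)\ge0\}$.

A *lattice* is a finitely generated $\mathcal O$-submodule that spans its ambient vector space. It has a basis, and $\nu(\mathcal L)$ denotes the valuation of the determinant of a basis. Enlarging a lattice cannot increase $\nu$.

For lattices $\mathcal N\subseteq\mathcal L$ in $\mathbb K^k$, the Smith normal form gives a basis $f_1,\dots,f_k$ of $\mathcal L$ and *exponents* $0\le e_1\le\dots\le e_k$ such that the vectors $z^{e_j}f_j$ form a basis of $\mathcal N$.

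The exponent $e_j$ is the least $e$ such that $z^e(\mathcal L\cap V)\subseteq\mathcal N$ for some $j$-dimensional subspace $V$. Indeed, the span of $f_1,\dots,f_j$ attains this value, and every such $V$ meets the span of $f_j,\dots,f_k$ nontrivially. Hence, for a second pair $\mathcal N'\subseteq\mathcal L'$,
$$z^\alpha\mathcal N\subseteq\mathcal N'\ \text{ and }\ z^\alpha\mathcal L'\subseteq\mathcal L\quad\Longrightarrow\quad e'_j\le e_j+2\alpha.\tag{7}$$

*Proof of Lemma 4.* We maintain lattices $\mathcal N_x\subseteq\mathbb K^k$ for $x\in M$ such that
$$z^{\rho(x,y)}\mathcal N_x\subseteq\mathcal N_y,\qquad w(x_1,\dots,x_k)=\min_{v_i\in\mathcal N_{x_i}}\nu\det(v_1,\dots,v_k).$$
Initially $\mathcal N_{r_0}=\mathcal O^k$. Define
$$\mathcal L_y=\sum_{x\in M}z^{-\rho(x,y)}\mathcal N_x,\qquad\Lambda=\sum_{y\in M}\mathcal N_y\mathcal L_y\subseteq\operatorname{Sym}^2\mathbb K^k,\qquad\Psi=\nu(\Lambda).$$
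The triangle inequality gives $z^{\rho(x,y)}\mathcal L_x\subseteq\mathcal L_y$.

By multilinearity, $g_y(j)$ is the least valuation of a determinant with $j$ columns from $\mathcal N_y$ and $k-j$ columns from $\mathcal L_y$. This equals $\nu(\mathcal L_y)$ plus the $j$ smallest exponents of $\mathcal N_y\subseteq\mathcal L_y$. So the depths are these exponents, and (7) gives part 1.

If $v_1,\dots,v_k$ attain $\min w$, then $\Lambda$ contains all products $v_iv_j$. Since $\det\operatorname{Sym}^2g=(\det g)^{k+1}$, we get $\Psi\le(k+1)\min w$. Initially $\Psi=0$. For part 4 it therefore suffices to show that each operation raises $\Psi$ by at least its price.

*Add, Keep and Shrink.* For Add, put $\mathcal N_y=\sum_xz^{\rho(x,y)}\mathcal N_x$. For Keep, discard the deleted lattices. For Shrink, put $\mathcal N'_y=\sum_xz^{\rho'(x,y)}\mathcal N_x$. Multilinearity shows that these families represent the new tables.

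In each case, the triangle inequality gives $\Lambda'\subseteq\Lambda$. It also gives $\mathcal N'_y\supseteq\mathcal N_y$ and $\mathcal L'_y\subseteq\mathcal L_y$ at every point that stays stored. So $\Psi$ does not fall, and no depth rises.

Part 3 is immediate for Add and Shrink. For Keep, move each point of a minimizer in (1) to a nearest point of $M'$.

*Pin.* Write $e_j=e_j(s)$ and $E=e_1+\dots+e_m$. Take a basis $f_j$ of $\mathcal L_s$ such that the vectors $n_j=z^{e_j}f_j$ form a basis of $\mathcal N_s$. Both properties survive if, for $j\le m$, we replace $n_j$ by $n_j+\sum_{l>m}a_{jl}n_l$ with real $a_{jl}$, and replace $f_j$ accordingly. We claim that for generic $a_{jl}$, the new vectors satisfy
$$w(s^m+Z)=\min_{v_i\in\mathcal N_{x_i}}\nu\det(n_1,\dots,n_m,v_{m+1},\dots,v_k)\tag{8}$$
for every $Z=(x_{m+1},\dots,x_k)$.

To see this, fix $v_{m+1},\dots,v_k$ from a determinant attaining the left side. The determinant in (8) is a polynomial in the $a_{jl}$. Up to sign, its coefficients are the determinants obtained from all choices of $m$ of the old vectors $n_j$. Their least valuation is $w(s^m+Z)$, and the polynomial has this valuation outside a proper real algebraic set. There are finitely many $Z$, so the claim follows.

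Let $\mathcal U_0$ be the $\mathcal O$-span of $n_1,\dots,n_m$, and $\mathcal U_1$ that of $f_1,\dots,f_m$. A bar denotes the coordinate projection onto the span of $f_{m+1},\dots,f_k$. By (8), the pinned table is represented by
$$\mathcal N^\circ_y=z^{\rho(s,y)}\mathcal U_0\oplus\bar{\mathcal N}_y.$$

We have $\mathcal N_y\subseteq z^{\rho(s,y)}\mathcal L_s$. Hence the linear map that multiplies $f_j$ by $z^{e_j}$ for $j\le m$, and fixes the other $f_j$, sends $\mathcal N_y$ into $\mathcal N^\circ_y$. Thus $w^\circ\le w+E$. Also $w\le w^\circ$, because $w$ is 1-Lipschitz. By (2), each depth rises by at most $E$. If $s\in A$, some minimizer in (1) contains $s$, so $\mathrm{Pin}(s,1)$ does not raise $w(A)$.

It remains to bound the potential. Put $\bar\Lambda=\sum_y\bar{\mathcal N}_y\bar{\mathcal L}_y$. By the triangle inequality,
$$\Lambda^\circ\subseteq\mathcal U_0\mathcal U_0\oplus\mathcal U_0\bar{\mathcal L}_s\oplus\bar\Lambda.$$
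The old lattice $\Lambda$ projects onto $\bar\Lambda$. It also contains $\mathcal U_0\mathcal L_s=\mathcal U_0\mathcal U_1\oplus\mathcal U_0\bar{\mathcal L}_s$, which spans the kernel of that projection. A block-triangular determinant gives
$$\nu(\Lambda)\le\nu\big(\mathcal U_0\mathcal U_1\oplus\mathcal U_0\bar{\mathcal L}_s\oplus\bar\Lambda\big).$$
Finally, $\mathcal U_0\mathcal U_1$ contains $\mathcal U_0\mathcal U_0$ and the vectors $z^{-e_j}n_j^2$ for $j\le m$. Therefore $\Psi^\circ\ge\Psi+E$.

*Shift.* We compare with $\mathrm{Pin}(s,m)$. The triangle inequality in (3) gives $w'\le w^\circ$ on all configurations. By (8), formula (3) is represented on the old set $M$ by
$$\mathcal N'_y=\mathcal N^\circ_y+\sum_{x\in D}z^{\rho(b,y)-\rho(x,b)}\bar{\mathcal N}_x.$$
If $m=k$, the added modules are zero. Otherwise we claim that
$$z^{-\rho(x,b)-\rho(b,y)}\bar{\mathcal N}_x\subseteq\bar{\mathcal L}_y\subseteq\mathcal L^\circ_y\qquad(x\in D,\ y\in M).\tag{9}$$
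For $y\notin F$, this follows from the equality in (4). For $y\in F$, put $R=\operatorname{diam}F$. The depth condition in (4) gives
$$\bar{\mathcal N}_x\subseteq z^{-R}\bar{\mathcal N}_s\subseteq z^{3R}\bar{\mathcal L}_s\subseteq z^{2R}\bar{\mathcal L}_y,$$
which proves (9).

By (9) and the triangle inequality, $\mathcal L'_y=\mathcal L^\circ_y$ for every $y$. The new terms of $\Lambda'$ therefore lie in the modules
$$z^{-\rho(x,b)}\bar{\mathcal N}_x\mathcal L^\circ_b=\sum_yz^{-\rho(x,b)-\rho(b,y)}\bar{\mathcal N}_x\mathcal N^\circ_y\subseteq\sum_y\mathcal L^\circ_y\mathcal N^\circ_y=\Lambda^\circ.$$
So $\Psi'=\Psi^\circ$, and by (7) no depth exceeds its value after Pin. Deleting $D$ from this representation neither lowers $\Psi$ nor raises a depth. ∎

## 4 The Memory Bound

Consider a free point of level $i$ at step $t$, added in step $\beta$. Its age is below $B^{i+1}$, so the definition of $U$ gives two facts.

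- **(A1)** A ported phase of scale above $i$ contains $\beta$ if and only if it contains $t$.
- **(A2)** The base of the point is at most $i$.

For a hub, (A2) holds because the phase of its base has ended since step $\beta$.

**Lemma 5.** *Every Drop is well defined and admissible, and any hub it adds is live. Its price is at most $kB^{-4}$ times the age of either deleted point.*

*Proof.* Let $x\in D$ have level $i$ and origin $u$, and let it be added in step $\beta$. Since $i$ is not busy, every value of $\Sigma_t$ below $G$ is less than $B^{i-4}$. This bounds the price. If $G=\infty$, then $m=k$ and we are done. Otherwise $G>B^{i+Q+5}$, so $h>i$.

*The hub exists.* For $h\le j\le H$, let $J_j$ be the scale-$j$ phase containing $t$. We have $B^{j+2}\le G<B^{j+Q+2}$, so $J_j$ is ported by (5). By (A1), it contains $\beta$. It also contains $u$: either $u=\beta$, or $x$ is a hub and the two steps share a phase of scale at most $i$.

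The owner's position $s$ is a request from a step in $[u,t-1]$. Hence $s$ lies in nested cells $\Gamma_h\subseteq\dots\subseteq\Gamma_H$ of these phases. Their ports form the live hub $b$, and all these cells are present in $\rho^{t-1}$.

*All coordinates of $x$ lie in $\Gamma_h$.* Their heights are at most $i$. Otherwise, by (A2), $x$ would have a coordinate of height $i+1$. Its ported phase would contain $\beta$, and hence $t$ by (A1). Then $i$ would be busy by (6).

So the coordinates of $x$ have steps in $J_h$ and lie within $5kB^i$ of $r_u$. Since serving $r_u$, the owner has moved at most $T_t-T_u<B^h$. The coordinates are therefore within $2B^h$ of $s$, and (C1) puts them in $\Gamma_h$.

*Condition (4) holds.* Let $F$ consist of the stored points each of whose coordinates lies in $\Gamma_H$ or is its port. Then $F\supseteq D\cup\{s,b\}$. By (C1) and (P4), $\operatorname{diam}F\le31kB^H$. If $m<k$, then $e_{m+1}(s)\ge G\ge4\operatorname{diam}F$.

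Suppose a stored point $y$ has its coordinate $j\bmod Q$ in $\Gamma_j$, for some $h\le j\le H$. We show that $y\in F$. This is clear for a request. For a hub, the height of that coordinate is below $j$ and congruent to $j$, so it is at most $j-Q$. All heights of $y$ are then below $j$. Thus all its coordinates have steps in $J_j$ and lie within $10kB^{j-1}$ of each other. By (C1), they lie in $\Gamma_j$, so $y\in F$.

Consequently, if $y\notin F$, then for every $j$ the cell $\Gamma_j$ separates $x$ from $y$ in coordinate $j\bmod Q$. Averaging (P2) over the coordinates gives $\rho(x,y)=\rho(x,b)+\rho(b,y)$. ∎

**Lemma 6.** *The free points of level $i$ can be partitioned into at most $n_0$ classes of diameter at most $32kB^{i-1}$. Hence every Thin deletes at least $n_0$ points.*

*Proof.* By (A2), the origin $u$ of such a point satisfies $T_t-T_u<B^{i+1}+B^i$. So it lies in one of at most $2B^2$ phases $I$ of scale $i-1$. Classify the point by three things:

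- the phase $I$;
- a point of $P_{t_I}$ within $B^{i-1}$ of $r_u$;
- the number $\max\{h,i-Q\}$, where $h\le i$ is its base.

There are at most $n_0$ classes. Compare one coordinate of two points in the same class. Their origin requests are within $2B^{i-1}$ of each other.

If one of the two sites has height $j\ge i$, then so does the other, and by (C1) they are the same port. Otherwise both have height at most $i-1$ and step in $I$, and they are within $(10k+2)B^{i-1}\le11kB^{i-1}$ of each other. Then (P4) bounds their perceived distance by $32kB^{i-1}$. ∎

**Lemma 7.** *At all times, $|M|\le N$.*

*Proof.* A cleaning rule reduces $|M|$ by at least one, and serving increases it by one. Suppose that neither rule applies. Then the stored points comprise:

- at most $k$ server positions;
- at most $(k+1)\kappa$ live hubs, by (6) and since a hub is determined by its smallest cell;
- at most $2n_0\kappa$ free points at busy levels;
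- at most $k(k^2+1)$ other free points, one for each owner and ceiling.

The total is at most $N-2$. By induction, $|M|\le N-1$ after every step, and $|M|\le N$ during a Drop. ∎

Each stored tuple names at most $Q$ points of $X$. The algorithm also keeps the clusters of at most $\kappa$ ported phases. The table has at most $N^k$ entries, and all operations and depths can be evaluated by enumeration in time $N^{O(k)}$. The lattices occur only in the analysis. This proves the resource bounds of Theorem 1. Theorem 2 is proved in Appendix A.

## 5 The Competitive Ratio

Write $T=T_n$. We first relate the cost and the clock to $W$.

**Lemma 8.** *We have $\mathrm{ALG}\le\sum_tc_t\le kW$ and $T\le8k^3W$.*

*Proof.* The minimum in the serving rule equals the value of the pinned table at the old configuration. So, by Lemma 4(3), the sum of the perceived cost so far and $w(S)$ grows in each step by at most the prices of that step. Here we use that Thin keeps all server positions. Lemma 4(4) now gives $\sum_tc_t+W\le(k+1)W$. True distances are at most perceived ones, by (P1).

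Each sequence $e^t_{jl}$ is nonnegative and starts at zero. By Lemma 4, its total increase is at most $(k+1)W+2\sum_tc_t\le(3k+1)W$. Its total variation is at most twice that. Since $d(r_t,P_t\setminus\{r_t\})\le c_t$, we conclude that
$$T\le2kW+2k^2(3k+1)W\le8k^3W.\qquad∎$$

The next lemma lets us sum over phases without paying for the number of scales.

**Lemma 9.** *Let $F_0=\{0\},F_1,\dots,F_n$ be sets of at most $k^2$ nonnegative reals with $d_{\mathrm H}(F_u,F_t)\le2|T_t-T_u|$. Let $a\le a'$ be integers. Consider a family of phases in which each phase $J$, of scale $i$, has a value $\delta_J\in F_{t_J}\cap[B^{i+a},B^{i+a'}]$. Then*
$$\sum_J\min\{\delta_J,B^i\}\le8k^2(a'-a+3)\,T.$$

*Proof.* Put $\mu_J=\min\{\delta_J,B^i\}/4$ and assign to $J$ the interval $(T_{t_J}-\mu_J,T_{t_J}]$. It lies in $(0,T]$, because $\delta_J\le2T_{t_J}$.

Fix $\tau\in(T_{t-1},T_t]$. If the interval of $J$ contains $\tau$, then $0\le T_{t_J}-T_t<\mu_J$. So $F_t$ has a value within $\delta_J/2$ of $\delta_J$, and hence in $[B^{i+a-1},B^{i+a'+1}]$. This leaves at most $k^2(a'-a+3)$ possible scales.

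For each scale there are at most two such phases, since $T_{t_J}\in[\tau,\tau+B^i)$. Integrating over $\tau$ proves the claim. ∎

Let $\Pi$ be the total size of all ported phases. Applying Lemma 9 to the spectra gives
$$\Pi\le8\kappa T,\qquad U_n\le T+2\Pi\le17\kappa T.\tag{10}$$
In particular, $\Pi/B\le T$.

The *loss* of a cleaning rule is the largest amount by which it raises any value $w(A)$.

**Lemma 10.** *The total loss from cleaning is at most $T/Q$.*

*Proof.* At most $N$ points are stored at a time. So the ages of all deleted points, taken at deletion, sum to at most $NU_n$.

By Lemmas 4 and 6, a Thin at level $i$ has loss at most $64k^2B^{i-1}$ and deletes at least $n_0$ points of age at least $B^i$. Its loss per unit of deleted age is therefore at most $64k^2/(Bn_0)$. By Lemma 5, the corresponding rate for a Drop is at most $k/B^4$. This is smaller, since $n_0\le B^3$.

Using (10) and $\kappa\le2k^2Q$, the total loss is at most
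$$\frac{64k^2}{Bn_0}\cdot3\kappa n_0\cdot17\kappa T\le\frac{13056\,k^6}{Q^2}\,T\le\frac TQ.\qquad∎$$

Fix an optimal solution that, in each step $t$, moves one server from an earlier request $r_u$ to $r_t$. Its *perceived cost* is the sum of the distances $\rho^t(r_u,r_t)$.

**Lemma 11.** *The perceived cost of this solution is at most $(1+12k/Q)\,\mathrm{OPT}+322k^4T/Q$.*

*Proof.* We first bound the diameters of clusters. For a ported phase $J$ of scale $i$, let $\delta_J$ be the largest distance in $P_{t_J}$ that is at most $4B^i$. Each cluster of $J$ has diameter at most $k\delta_J$.

The phases with $\delta_J<B^{i-1}$ contribute at most $\Pi/B\le T$ to $\sum_J\delta_J$. For the others, apply Lemma 9 to the sets of distances in $P_t$, with $a=-1$ and $a'=1$. These sets have at most $\binom{k+1}2+1\le k^2$ elements, and (5) gives the Hausdorff bound. Since $\delta_J\le4\min\{\delta_J,B^i\}$, we obtain
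$$\sum_J\delta_J\le(1+160k^2)\,T.\tag{11}$$

By (P1), a move from $r_u$ to $r_t$ is overcharged by at most $\frac2Q\sum_\Gamma d(a_\Gamma,q_\Gamma)$. The sum is over the separating cells of all ported phases containing $t$. Let $J$ be such a phase, of scale $i$. We distinguish two cases.

(a) *The phase contains $u$.* If its cells separate the requests, then $d(r_u,r_t)>2B^i$, and its two separating cells contribute at most $10kB^i$. Summing the geometric series over $i$ gives at most $6k\,d(r_u,r_t)$. Over all moves, this case overcharges by at most $12k\,\mathrm{OPT}/Q$.

(b) *The phase begins after $u$.* Each phase arises in this way for at most $k$ moves, one per server. Put $\tau=T_t-T_u$. By (5), the cell containing $r_t$ contributes at most $\min\{\tau,B^i\}+k\delta_J$.

For a fixed move, the terms $\min\{\tau,B^i\}$ with $B^{i-1}\le\tau$ sum to at most $3\tau$. The values $\tau$ of all moves sum to at most $kT$. Each remaining term is at most $B^{i-1}$, and these sum to at most $k\Pi/B\le kT$ over all moves. With (11), this case overcharges by at most
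$$\frac2Q\big(3k+k+k^2(1+160k^2)\big)T\le\frac{322k^4T}Q.\qquad∎$$

*Proof of Theorem 1.* Let $A_t$ be the configuration of the optimal solution after step $t$, viewed in the perceived space. Its points need not be stored.

We follow the value of the table at this configuration through step $t$. Cleaning raises it by at most the loss. Shrink, which is valid by (P3), and Add do not raise it. Passing from $A_{t-1}$ to $A_t$ raises it by at most the perceived length of the move. The final Pin does not raise it, since $r_t\in A_t$.

Lemmas 8, 10 and 11 now give
$$W\le w(A_n)\le\Big(1+\frac{12k}Q\Big)\mathrm{OPT}+\frac{323k^4}Q\cdot8k^3W\le\Big(1+\frac{0.01\varepsilon}k\Big)\mathrm{OPT}+\frac{0.26\varepsilon}k\,W.$$
Hence $W\le(1+\varepsilon/k)\mathrm{OPT}$, and $\mathrm{ALG}\le kW\le(k+\varepsilon)\mathrm{OPT}$. ∎

## 6 The Consistency-Robustness Tradeoff

We combine PortWFA with the predictions by a standard doubling rule, in the spirit of [1]. Tradeoffs of this order are known with unbounded memory [5], and [4] gives sharper bounds for a different error measure. The point here is that the history is not needed.

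*Proof of Theorem 3.* Again assume a common start $r_0$. Simulate FtP and PortWFA with $\varepsilon=1$, and let $f_t$ and $a_t$ be their costs after step $t$. Let $v_t$ be the result of rounding
$$\max\Big\{a_t,\ 2k\max_{u\le t}d(r_0,r_u)\Big\}$$
up to a power of two, with $v_t=0$ if the maximum is zero. Then $v_t\le4k\,\mathrm{OPT}$, and the two simulated configurations are within distance $v_t$ of each other.

Serve $r_t$ in the configuration of FtP if $f_t\le6v_t/\lambda$, and in that of PortWFA otherwise. This takes $O(k)$ additional memory.

An *epoch* is a maximal run of steps with the same value $v$ of $v_t$. The steps that follow PortWFA form a suffix of the epoch. Switching to it, copying its moves and switching back each cost at most $v$. If $v^*$ is the value of the last epoch that uses PortWFA, these costs total at most $6v^*$.

By the switching rule, $6v^*\le\lambda f_n$. Hence the algorithm pays at most $(1+\lambda)f_n=(1+\lambda)(\mathrm{OPT}+\eta)$.

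The moves copied from FtP cost at most $6v_n/\lambda$. So the algorithm also pays at most $6(1+1/\lambda)v_n\le24k(1+1/\lambda)\mathrm{OPT}$. ∎

## 7 Conclusion

For deterministic $k$-server on general metrics, unbounded memory improves the optimal competitive ratio by an arbitrarily small amount at most. With predictions, bounded memory already avoids the exponential robustness that [16] proves for its restricted class of algorithms.

Three questions remain. Our running time is exponential in $k$, and we do not know whether ratio $k+\varepsilon$ is possible in time $\mathrm{poly}(k/\varepsilon)$ per request. We also do not know whether ratio exactly $k$ is possible with boundedly many stored points. Finally, our polynomial bound on the number of points is very large, and we have not tried to optimize it. It would be interesting to know whether $O(k)$ points suffice for fixed $\varepsilon$.

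## A Proofs for Section 4

*Proof of Theorem 2.* A perceived route visits at most $2\kappa$ ports. So all perceived distances are multiples of $1/Q$ and at most $\Delta'=(2\kappa+1)\Delta$. The algorithm is unaffected by adding a constant to $w$, so normalize $\min w=0$. Table entries are then multiples of $1/Q$ in $[0,k\Delta']$. By (2), depths are at most $2\Delta'$.

Let $i^*$ be the least integer with $B^{i^*-4}>2\Delta'$. No scale $i\ge i^*$ is ever busy or ported, so it suffices to store $T_t$ modulo $B^{i^*}$.

Ages can be truncated at $B^{i^*}$. Indeed, all free points of level at least $i^*$ have ceiling $\infty$. Drop applies as soon as there are more than $k$ of them, so Thin never acts on them.

Instead of the step of a site, we store the list of current cells that contain it. Thus everything except the table fits into $\mathrm{poly}(k/\varepsilon)\log\Delta$ bits and $\mathrm{poly}(k/\varepsilon)$ points.

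It remains to count normalized tables on a fixed set of at most $N$ labels. Each is represented by one $k\times k$ basis matrix over $\mathbb K$ per label. For a configuration $A$, let $p_A$ be the sum of the squared determinants obtained by choosing one basis vector for each point of $A$. This is a polynomial of degree $2k$ in the at most $k^2N$ matrix entries.

Substituting a real number $z\downarrow0$ gives $p_A=\Theta(z^{2w(A)})$. There are finitely many tables, so one sufficiently small $z$ works for all of them. The nonzero signs of the polynomials
$$p_A-z^{2v+1/Q},\qquad v\in\tfrac1Q\mathbb Z\cap[0,k\Delta'],$$
then determine the table.

By Warren's theorem [20], $m$ real polynomials of degree at most $D$ in $\ell$ variables have at most $O(Dm)^\ell$ sign patterns without zeros. Here $m\le N^k(kQ\Delta'+1)$, $D=2k$ and $\ell\le k^2N$. So the index of a table among all possible tables has $\mathrm{poly}(k/\varepsilon)\log\Delta$ bits. ∎
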